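# Generalized Linear Markov Decision Processes with Nonignorable Reward Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2025) bound the suboptimality of a policy learned from $n$ reward-labeled and $N$ transition-only trajectories when rewards are generalized linear and transitions are linear. Their theorem needs representative labels, and they leave nonignorable missingness open. We show that the guarantee survives, up to logarithmic factors, when each reward is recorded with a probability that is an arbitrary unknown function of its value. We assume a known one-parameter exponential family with an intercept, and $n$ is replaced by a measure of the information in the recorded rewards. No positivity, identifiability, curvature or large-sample condition is needed. Mean rewards can be impossible to estimate in this model, but differences between them remain estimable at the parametric rate, and differences suffice for choosing a policy. Under a coverage condition, recording may also depend on the entire past, at an extra cost that vanishes as $N$ grows. If whole trajectories are labeled by an unrestricted rule, we determine the order of the unavoidable bias. Lower bounds show that the reward rate is optimal up to logarithms and that transition-only observations must enter reward estimation.

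## 1. Introduction

In longitudinal studies, whether an outcome is measured often depends on what the measurement would show. A patient whose disability has worsened may be more likely to see a specialist, or more likely to leave a registry. Treatment histories are still logged for everyone, but the recorded outcomes are a biased sample. A policy fitted to them can misjudge the trade-off between present and future benefit, however large the dataset is.

Zhang et al. (2025) study partially observed rewards in the GRASP-MDP model. It has horizon $H$, generalized linear rewards of dimension $d_r$, and linear transitions of dimension $d_p$. Their Theorem 1 bounds suboptimality by the sum of a reward radius and a transition radius along an optimal policy. With reward curvature $\rho$, transition coverage $\rho_p$ and $n$ large enough, it gives the rate

$$
\widetilde O\left(H\sqrt{\frac{d_r}{n\rho}}+\frac{(d_p+d_r)H^2}{\sqrt{(n+N)\rho_p}}\right). \tag{1}
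$$

The labeled trajectories must be representative. Their step-level extension still assumes that rewards are missing at random. They list nonignorable missingness and count rewards among the cases not covered.

Their method of proof cannot be extended to reward-dependent recording. It requires a confidence band for the Bellman backup, yet two models whose mean rewards differ by $1/2$ everywhere can produce identically distributed data. We use the fact that adding a constant to all rewards at one step does not change the ranking of policies. Our central inequality shows that the intercept of the reward model is hard to estimate only to the extent that it has little effect on reward differences. We estimate these differences by comparing the state–action pair that produced a recorded reward with a pair from another trajectory, whose reward is not needed.

The approach draws on several lines of work. Tang, Little and Raghunathan (2003) remove an outcome-dependent response mechanism by modeling covariates given the outcome, and Zhao and Shao (2015) develop this for generalized linear models. Our loss is a pairwise version of their pseudo-likelihood, in the form of ranking noise-contrastive estimation (Ma and Collins, 2018). We also use the pairwise likelihood of Liang and Qin (2000). Quan et al. (2024) use unlabeled covariates to identify the intercept in case–control logistic regression, and Wang et al. (2025) study off-policy evaluation under nonignorable dropout. These analyses concern parameters or values that are identified, whereas our bounds hold uniformly through the points where identification fails. The interaction between slope and intercept resembles the weak-identification scaling of Andrews and Cheng (2012). For planning we use pessimistic value iteration (Jin, Yang and Wang, 2021). Hu et al. (2023) combine pessimistic rewards with reward-free data under ignorable labeling. Square-root dependence on $d_p$ is already known for linear MDPs (Zanette et al., 2021; Xiong et al., 2023), and we claim no novelty for it.

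Our contributions are fourfold. First, we prove the instance-dependent bound of Zhang et al. under arbitrary reward-dependent recording, including truncated and count rewards. The bound holds without their curvature and large-sample conditions, and $\sqrt{d_p}$ replaces $d_p+d_r$. Second, we allow recording to depend on the whole past as well, using the linear transition model to construct the comparison. Third, for unrestricted trajectory-level labeling with label probability $q$, we show that the unavoidable error has order $\min\{H,\sqrt{H\log(1/q)/\rho}\}$ when $q\le1/4$. Fourth, we prove that the reward rate is optimal up to logarithms and give examples that mark the limits of the first result.

## 2. GRASP-MDP Framework and Reward Contrasts

Consider an episodic MDP with state space $\mathcal S$, action space $\mathcal A$ and horizon $H$, and write $z=(x,a)$. For known feature maps $\phi_r,\phi_p$ and a known function $g$,

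$$
m_h(z):=\mathbb E[r_h\mid z_h=z]=g(\langle\phi_r(z),\theta_h^*\rangle),\qquad
\mathbb P_h(\cdot\mid z)=\langle\phi_p(z),\mu_h(\cdot)\rangle .
$$

We assume $\|\phi_p\|\le1$ and $\|\int V\,d\mu_h\|\le\sqrt{d_p}\,\|V\|_\infty$, and that maxima over actions are attained measurably. For a Markov policy $\pi$ with value $V_1^\pi$, let $\operatorname{SubOpt}(\pi;x)=V_1^*(x)-V_1^\pi(x)$. An optimal policy is denoted by $\pi^*$.

**Assumption 1 (Reward family).** We have $\phi_r=(1,\psi)$ with $\|\psi\|\le1$, and $\theta_h^*=(b_h^*,\gamma_h^*)$ with $|b_h^*|,\|\gamma_h^*\|\le R$. Given $z_h=z$, the reward has density

$$
f(r\mid u)=\exp\{\eta(u)T(r)-A(\eta(u))\},\qquad u=\langle\phi_r(z),\theta_h^*\rangle,
$$

with respect to a measure $\nu$. The family is known and has mean $g(u)$. On $U=[-4R,4R]$, the functions $\eta$ and $g$ are twice continuously differentiable, $\eta'>0$, and $0\le g\le1$. On $\eta(U)$, $A''$ is continuous and positive.

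For binary rewards with $0<g<1$ and $g'>0$, the density requirement holds automatically with $\eta=\operatorname{logit}g$. After an affine rescaling of the reward, the assumption also covers binomial and Poisson counts, Gaussian rewards with known variance, and beta rewards with known precision.

Put $B=A\circ\eta$. For $u,u',\hat u,\hat u'\in U$, write $e=\hat u-u$ and $e'=\hat u'-u'$, and define

$$
\delta F=\{F(\hat u)-F(\hat u')\}-\{F(u)-F(u')\},\qquad D=|e-e'|+|e|\,|u-u'| .
$$

Thus $\delta F$ is the error in a contrast of $F$ when the true predictors $u,u'$ are replaced by $\hat u,\hat u'$.

**Proposition 1 (Likelihood ratios control reward contrasts).** Under Assumption 1:

1. $|\delta F|\le C_FD$ for every twice continuously differentiable $F$ on $U$.
2. $D\le C(|\delta\eta|+|\delta B|)$.

In particular, $|\delta g|\le C(|\delta\eta|+|\delta B|)$.

The error in the log-likelihood ratio $\log\{f(r\mid u)/f(r\mid u')\}$ is $T(r)\,\delta\eta-\delta B$. An accurate likelihood ratio therefore gives an accurate reward contrast. No separation between $u$ and $u'$ is required, and $e$ need not be small.

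## 3. Optimization Procedure under Nonignorable Observation

### 3.1 Observed data and estimation principle

We observe the states and actions of $M=n+N$ i.i.d. trajectories generated by an unknown Markov behavior policy. The first $n\ge4$ are eligible for labeling. In these, $r_h$ is seen only if $O_h=1$, and the trajectories together with their indicators are i.i.d. We consider three mechanisms.

**(I) Reward-dependent observation.** $\mathbb P(O_h=1\mid z_h,r_h)=p_h(r_h)$, where $p_h$ is an arbitrary unknown measurable function with values in $[0,1]$. Taking $p_h\equiv1$ gives the sampling scheme of Theorem 1 of Zhang et al.

**(II) History-dependent observation.** Let $\mathcal F_{h-1}$ be generated by all states, actions, rewards and indicators before step $h$, including unrecorded rewards. Then $\mathbb P(O_h=1\mid\mathcal F_{h-1},z_h,r_h)$ is an arbitrary unknown function of this history and $r_h$. Here we require that the law of $z_h$ given $\mathcal F_{h-1}$ depend only on $z_{h-1}$, and that the law of $r_h$ given $(\mathcal F_{h-1},z_h)$ depend only on $z_h$. Examples are enrollment based on the first outcome and the informative dropout of Diggle and Kenward (1994).

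**(III) Unrestricted trajectory-level observation.** $O_1=\dots=O_H=O$, and the probability that $O=1$ is an arbitrary unknown function of the whole trajectory, including all its rewards.

Under (I) and (II), fix $T_0$ such that $T$ is not $\nu$-a.e. constant on $\{|T|\le T_0\}$. We treat a reward with $|T(r_h)|>T_0$ as unrecorded. The resulting mechanism is of the same type, so unbounded rewards need no further treatment.

Let $\mathcal G_h$ be the trivial $\sigma$-field under (I) and $\mathcal F_{h-1}$ under (II), and set

$$
v_h=\mathbb P(O_h=1\mid\mathcal G_h)\operatorname{Var}\{T(r_h)\mid O_h=1,\mathcal G_h\}.
$$

Under (I), the *reward information* is $\mathcal I_h=nv_h$. It is of order $n$ when $p_h\equiv1$, and at least of order $n\inf_rp_h(r)$ in general. It is positive whenever the recorded value of $T$ is nondegenerate, even if $p_h$ vanishes on an unknown set.

Now let $z'$ be a conditionally independent copy of $z_h$ given $\mathcal G_h$. Given a recorded reward $r$ and the unordered pair $\{z,z'\}$, the log-odds that $z$ produced $r$ equal $w_{\theta_h^*}(r,z,z')$, where

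$$
w_\theta(r,z,z')=\log f(r\mid\langle\phi_r(z),\theta\rangle)-\log f(r\mid\langle\phi_r(z'),\theta\rangle).
$$

The recording probability cancels, so we can fit these odds without estimating it.

### 3.2 The contrastive algorithm

Let $\mathcal R$ consist of $n_1=\lfloor n/4\rfloor$ eligible trajectories. From the remaining trajectories, take disjoint sets $\mathcal J,\mathcal T,\mathcal T'$, each of size $K=\lfloor M/4\rfloor$. These choices are made without looking at the data, and only rewards in $\mathcal R$ are used. For $\xi\in(0,1)$, put $\zeta=\log\{2(d_r+d_p)HM/\xi\}$.

With $\ell(w)=\log(1+e^{-w})$ and $\Theta=\{(b,\gamma):|b|\le3R,\ \|\gamma\|\le R\}$, define

$$
\widehat\theta_h\in\arg\min_{\theta\in\Theta}\mathcal L_h(\theta),\qquad
\mathcal L_h(\theta)=\sum_{\tau\in\mathcal R}O_h^\tau\sum_{j\in\mathcal J}\omega_{\tau j}\,\ell\{w_\theta(r_h^\tau,z_h^\tau,z_h^j)\}. \tag{2}
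$$

Under (I), each $\tau$ has its own partner $j(\tau)\in\mathcal J$, and $\omega_{\tau j}=\mathbf 1\{j=j(\tau)\}$. Under (II), we use $\omega_{\tau j}=1/K$ at $h=1$, and otherwise the regression weights

$$
\omega_{\tau j}=\phi_p(z_{h-1}^\tau)^\top\Big\{\sum_{i\in\mathcal J}\phi_p(z_{h-1}^i)\phi_p(z_{h-1}^i)^\top\Big\}^\dagger\phi_p(z_{h-1}^j). \tag{3}
$$

The loss (2) need not be convex. Under (I) with the canonical link $\eta(u)=u$, it can be replaced by a *two-step estimator* that needs one convex program and one line search.

1. Group the records in $\mathcal R$ with $O_h=1$ into consecutive disjoint pairs $(z,r),(z',r')$. Let $\widehat\gamma$ minimize $\sum\ell[\{T(r)-T(r')\}\langle\psi(z)-\psi(z'),\gamma\rangle]$ over $\|\gamma\|\le R$.
2. Let $\widehat b$ minimize $\mathcal L_h(b,\widehat\gamma)$ over a grid of mesh $1/M$ in $[-3R,3R]$.

Write $[t]_0^c$ for $t$ clipped to $[0,c]$, and put $\widehat m_h=[g(\langle\phi_r,\widehat\theta_h\rangle)]_0^1$. The reward radius is

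$$
\Gamma_{r,h}(z)=\alpha_r\|\phi_r(z)\|_{(\widehat{\mathcal I}_h\widehat\Lambda_{r,h}+\zeta I)^{-1}}, \tag{4}
$$

where

$$
\widehat{\mathcal I}_h=\min_{|t|\le T_0}\sum_{\tau\in\mathcal R}O_h^\tau\{T(r_h^\tau)-t\}^2,\qquad
\widehat\Lambda_{r,h}=\frac1K\sum_{j\in\mathcal J}\phi_r(z_h^j)\phi_r(z_h^j)^\top .
$$

We ask less of this radius than of a confidence band.

**Definition 1 (Contrast bound).** The radii $\{\Gamma_{r,h}\}$ form a *contrast bound* if there are numbers $c_h\in[-1,1]$, possibly unknown and data dependent, such that $|\widehat m_h(z)-m_h(z)-c_h|\le\Gamma_{r,h}(z)$ for all $h$ and $z$.

Let $G_h=\zeta I+\sum_{\tau\in\mathcal T}\phi_p(z_h^\tau)\phi_p(z_h^\tau)^\top$, and define $G_h'$ in the same way from $\mathcal T'$. The transition radius is $\Gamma_{p,h}(z)=\alpha_p\|\phi_p(z)\|_{(G_h')^{-1}}$.

**Algorithm 1 (Contrastive pessimistic value iteration).** Set $\widehat V_{H+1}=0$. For $h=H,\dots,1$:

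1. Compute $\widehat m_h$ and $\Gamma_{r,h}$, and set $\underline r_h=[1+\widehat m_h-\Gamma_{r,h}]_0^2$.
2. Set $\widehat\beta_h=G_h^{-1}\sum_{\tau\in\mathcal T}\phi_p(z_h^\tau)\widehat V_{h+1}(x_{h+1}^\tau)$.
3. Set $\widehat Q_h=[\underline r_h+\langle\phi_p,\widehat\beta_h\rangle-\Gamma_{p,h}]_0^{2(H-h+1)}$.
4. Let $\widehat\pi_h$ be greedy for $\widehat Q_h$, and set $\widehat V_h=\max_a\widehat Q_h(\cdot,a)$.

## 4. Theoretical Analysis

Constants $c,C>0$ depend only on the reward family (or $g$), $R$ and $T_0$. The symbol $\asymp$ denotes two-sided bounds with such constants, in the Loewner order for matrices. Let $\Lambda_{r,h}$ and $\Lambda_{p,h}$ be the second-moment matrices of $\phi_r(z_h)$ and $\phi_p(z_h)$ under the behavior policy. Throughout,

$$
\alpha_r=c_r\sqrt{d_r\zeta},\qquad\alpha_p=c_pH\sqrt{d_p\zeta},
$$

where $c_r$ and $c_p$ are large enough constants.

**Theorem 1 (Reward-dependent observation).** Suppose that Assumption 1 and mechanism (I) hold. For all $n\ge4$ and $N\ge0$, the following holds with probability at least $1-\xi$. The radii (4) form a contrast bound, and for every $x\in\mathcal S$,

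$$
\operatorname{SubOpt}(\widehat\pi;x)\le2\sum_{h=1}^H\mathbb E_{\pi^*}\big[\Gamma_{r,h}(z_h)+\Gamma_{p,h}(z_h)\mid x_1=x\big].
$$

Moreover,

$$
\Gamma_{r,h}\le C\sqrt{d_r\zeta}\,\|\phi_r\|_{(\mathcal I_h\Lambda_{r,h}+I)^{-1}},\qquad
\Gamma_{p,h}\le CH\sqrt{d_p\zeta}\,\|\phi_p\|_{((n+N)\Lambda_{p,h}+I)^{-1}}.
$$

If $\eta(u)=u$, the same is true for the two-step estimator.

The algorithm uses no knowledge of $p_h$ or $\mathcal I_h$. Under uniform coverage, the bound becomes an explicit rate.

**Corollary 1 (Rate under reward-dependent observation).** If also $\lambda_{\min}(\Lambda_{r,h})\ge\rho$, $\lambda_{\min}(\Lambda_{p,h})\ge\rho_p$ and $\mathcal I_h\ge\mathcal I$ for all $h$, then on the same event

$$
\operatorname{SubOpt}(\widehat\pi;x)\le CH\sqrt{\frac{d_r\zeta}{\mathcal I\rho}}+C\mathcal E_p,\qquad
\mathcal E_p:=H^2\sqrt{\frac{d_p\zeta}{(n+N)\rho_p}} .
$$

Since $g'$ is bounded, the curvature assumption of Zhang et al. implies this condition on $\Lambda_{r,h}$ up to a constant. Their reward rate in (1) therefore holds for every $p_h$ bounded below by a constant.

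The exponential family and the intercept serve only to correct for selection. To compare the two theorems directly, we also consider the mean-only model of Zhang et al.

**Assumption 2 (Mean model).** Rewards lie in $[0,1]$ and $\mathbb E[r_h\mid z_1,r_1,\dots,z_{h-1},r_{h-1},z_h]=m_h(z_h)$. The derivative $g'$ is continuous and positive, $\|\phi_r\|\le1$, and $\|\theta_h^*\|\le R$.

Under Assumption 2, we replace (2) by their convex loss, minimized over $\|\theta\|\le R$:

$$
\sum_{\tau\in\mathcal R}O_h^\tau\int_0^{\langle\phi_r(z_h^\tau),\theta\rangle}\{g(t)-r_h^\tau\}\,dt. \tag{5}
$$

**Corollary 2 (Representative-label specialization).** Suppose that Assumption 2 holds and every eligible reward is recorded. With loss (5) and $\widehat{\mathcal I}_h=n$, the conclusions of Theorem 1 hold with $\mathcal I_h=n$.

This specialization uses only standard tools. Up to logarithmic factors it implies the suboptimality bound of Zhang et al., without their curvature and large-sample conditions.

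When recording depends on the past, the comparison must be made at a fixed history. The relevant curvature is then the variation in $\psi(z_h)$ that the past does not predict.

**Theorem 2 (History-dependent observation).** Suppose that Assumption 1 and mechanism (II) hold. Suppose also that, for all $h$,

$$
q_h:=\mathbb P(O_h=1)\ge q,\qquad
\Omega_h:=\mathbb E\big[v_h\operatorname{Cov}\{\psi(z_h)\mid\mathcal F_{h-1}\}\big]\succeq q_h\rho I,\qquad
\Lambda_{p,h}\succeq\rho_pI .
$$

Run Algorithm 1 with the weights (3) and $\Gamma_{r,h}=0$. With probability at least $1-\xi$, for every $x$,

$$
\operatorname{SubOpt}(\widehat\pi;x)\le CH\sqrt{\frac{d_r\zeta}{nq\rho}}+\frac{CH}{\rho}\sqrt{\frac{d_r\zeta}{(n+N)\rho_p}}+C\mathcal E_p .
$$

The first term has the form of the reward term in (1), with $nq$ recorded rewards per step. The second is the cost of history dependence, and transition-only trajectories reduce it.

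If labeling may depend on the whole trajectory, some bias remains. It grows only as $\sqrt H$, and as the square root of the logarithm of the inverse label probability.

**Theorem 3 (Unrestricted trajectory-level observation).** Suppose that Assumption 2 and mechanism (III) hold, with $q=\mathbb P(O=1)$. Suppose that $\mathbb E[\phi_r(z_h)\phi_r(z_h)^\top\mid O=1]\succeq\rho I$ and $\Lambda_{p,h}\succeq\rho_pI$ for all $h$. Run Algorithm 1 with loss (5) and $\Gamma_{r,h}=0$. With probability at least $1-\xi$, for every $x$,

$$
\operatorname{SubOpt}(\widehat\pi;x)\le CH\sqrt{\frac{d_r\zeta}{nq\rho}}+C\sqrt{\frac{H\log(1/q)}{\rho}}+C\mathcal E_p .
$$

Conversely, let $q\le1/4$ and $\rho\le1$. For all $n,N$ and every algorithm, there is such an instance with logistic rewards on which $\mathbb E\operatorname{SubOpt}\ge c\min\{H,\sqrt{H\log(1/q)/\rho}\}$.

The last theorem describes the limits of Theorem 1.

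**Theorem 4 (Lower bounds).**

(a) There is a reward family with the following property. For all $d_r\ge2$, $\rho\le1/d_r$, $v\in(0,1]$, all $n,N,H$ and every algorithm, some instance satisfying Corollary 1 with $\mathcal I_h\asymp nv$ has
$$\mathbb E\operatorname{SubOpt}\ge cH\min\{1,\sqrt{d_r/(nv\rho)}\}.$$
In this instance, rewards are recorded with marginal probability at least $c$.

(b) For logistic rewards and any features and transitions, there are two instances of (I) with $\mathcal I_h=n/8$ and the same data law whose mean rewards differ by $1/2$ everywhere.

(c) Let $H$ be even. In each situation below, for all $n,N$, every algorithm has $\mathbb E\operatorname{SubOpt}\ge H/160$ on some instance with $d_r=d_p=2$, a logistic mean function, and $\rho,\rho_p,v_h\ge c$.

1. Theorem 1 applies, but at steps with no recorded reward the algorithm uses only the states and $\phi_p$.
2. Assumption 1 holds, and the recording probability is known to depend either on $r_h$ alone or on $z_h$ alone, but it is not known which.
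3. Mechanism (I) holds, but only the mean of the reward is modeled.

Part (a) shows that the reward term in Corollary 1 is optimal up to logarithms, and that $\mathcal I$ cannot be replaced by the number of labels. By part (b), any $\xi$-uncertainty quantifier for the Bellman backup that is valid under (I) is at least $1/4$ everywhere on those instances, with probability at least $1-2\xi$. The bound it yields is then at least $H/2$, which is why Definition 1 is needed. Part (c)(1) covers the GRASP algorithm of Zhang et al., which uses transition-only observations for transition estimation alone.

## 5. Discussion and Conclusion

Policy learning can tolerate a form of nonignorable missingness under which the reward function and the optimal value are not identified. Transition-only observations then have a second role. They supply the covariate distribution against which the recorded sample is compared, and Theorem 4(c) shows that this role is essential.

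Several questions remain. Our reward radius can exceed that of Zhang et al. by a factor $\sqrt\zeta$. We do not know whether the middle term of Theorem 2 is optimal, and we have a convex replacement for (2) only for canonical links under (I). Our transition radius does not adapt to variance as that of Xiong et al. (2023) does under uniform coverage. Finally, the results are theoretical. In applications, sensitivity to the assumed reward family should be examined.

---

# Supplementary Material

## S1. Proofs

**Proof roadmap.** We first prove Proposition 1 and a planning bound shared by all the upper bounds. We then treat the three mechanisms and the lower bounds. Two technical lemmas are collected in Section S2.

**Additional notation.** We drop the index $h$ when it is fixed. For a parameter $\theta$ and two pairs $z,z'$, put $u=\langle\phi_r(z),\theta^*\rangle$ and $e=\langle\phi_r(z),\theta-\theta^*\rangle$, and define $u',e'$ from $z'$. This determines $\delta\eta$, $\delta B$ and $D$. Expectations involving an estimate are taken over fresh data with the estimate held fixed. Each upper bound uses at most ten events per step, and each event fails with probability at most $\xi/(10H)$.

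### S1.1 Proof of Proposition 1

Since $F(\hat u)-F(u)=e\int_0^1F'(u+te)\,dt$,

$$
\delta F=(e-e')\int_0^1F'(u'+te')\,dt+e\int_0^1\{F'(u+te)-F'(u'+te')\}\,dt .
$$

The expression in braces equals $a_t\{u-u'+t(e-e')\}$, where $a_t$ is an average of $F''$ over a subinterval of $U$. As $|e|$ is bounded,

$$
|\delta F-\bar a\,e\,(u-u')|\le C_F|e-e'|,\qquad\bar a=\int_0^1a_t\,dt\in[\min F'',\max F'']. \tag{S1}
$$

This proves part 1, on any compact interval.

Let $D_\eta$ be the quantity $D$ computed from the four points $\eta(u),\eta(u'),\eta(\hat u),\eta(\hat u')$. That is,

$$
D_\eta=|\delta\eta|+|\eta(\hat u)-\eta(u)|\,|\eta(u)-\eta(u')| .
$$

Apply (S1) to these four points with $F=A$. Since $\min A''>0$, we get $D_\eta\le C(|\delta\eta|+|\delta B|)$. Part 1 with $F=\eta^{-1}$ gives $|e-e'|\le CD_\eta$. The Lipschitz property of $\eta^{-1}$ gives $|e||u-u'|\le CD_\eta$. This proves part 2. ∎

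### S1.2 Uniform transition calculation and planning bound

Condition on $\mathcal R$, $\mathcal J$ and $\mathcal T'$. This fixes all the functions $\underline r_h$ and $\Gamma_{p,h}$. For $h<H$, the function $\widehat V_{h+1}$ then belongs to the fixed class

$$
V_\beta=\max_a\big[\underline r_{h+1}+\langle\phi_p,\beta\rangle-\Gamma_{p,h+1}\big]_0^{2(H-h)},\qquad\|\beta\|\le2HM .
$$

The map $\beta\mapsto V_\beta$ is $1$-Lipschitz in the supremum norm. The class therefore has a $1/M$-net of log-cardinality at most $Cd_p\zeta$.

Fix $V$ in the net and write $\phi^\tau=\phi_p(z_h^\tau)$. Given $(z_h^\tau)_{\tau\in\mathcal T}$, the variables $\epsilon^\tau=V(x_{h+1}^\tau)-\mathbb P_hV(z_h^\tau)$ are independent, centered and bounded by $2H$. For each unit vector $y$, we have $\sum_\tau\langle y,G_h^{-1/2}\phi^\tau\rangle^2\le1$. Hoeffding's inequality, with a union bound over the net and over a $1/2$-net of the unit sphere, gives

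$$
\Big\|\sum_{\tau\in\mathcal T}\phi^\tau\epsilon^\tau\Big\|_{G_h^{-1}}\le CH\sqrt{d_p\zeta}.
$$

Passing from the net to the whole class adds at most $2\sqrt K/M$. The ridge bias at $z$ is at most $2H\sqrt{d_p\zeta}\,\|\phi_p(z)\|_{G_h^{-1}}$. By Lemma S1(b), $G_h\asymp G_h'\asymp M\Lambda_{p,h}+\zeta I$. For large enough $c_p$, it follows that

$$
|\langle\phi_p,\widehat\beta_h\rangle-\mathbb P_h\widehat V_{h+1}|\le\Gamma_{p,h}\le CH\sqrt{d_p\zeta}\,\|\phi_p\|_{(M\Lambda_{p,h}+I)^{-1}} .
$$

For $h=H$ the left side is zero.

The next step is the pessimism argument of Jin, Yang and Wang (2021). Since $\underline r_h+\mathbb P_h\widehat V_{h+1}$ lies in the clipping interval,

$$
0\le\underline r_h+\mathbb P_h\widehat V_{h+1}-\widehat Q_h\le2\Gamma_{p,h}.
$$

Let $W^\pi$ be the value of $\pi$ from $x$ under the rewards $\underline r_h$. Backward induction with the left inequality gives $\widehat V_1(x)\le W^{\widehat\pi}$. The right inequality and $\widehat Q_h(\cdot,a)\le\widehat V_h$ give $W^{\pi^*}-\widehat V_1(x)\le2\sum_h\mathbb E_{\pi^*}\Gamma_{p,h}$. Hence

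$$
W^{\pi^*}-W^{\widehat\pi}\le2\sum_h\mathbb E_{\pi^*}\Gamma_{p,h}. \tag{S2}
$$

If the radii $\Gamma_{r,h}$ form a contrast bound, then $1+m_h+c_h\ge0$ and $1+\widehat m_h\le2$ imply

$$
1+c_h+m_h-2\Gamma_{r,h}\le\underline r_h\le1+c_h+m_h .
$$

The constants $1+c_h$ cancel in (S2), which leaves

$$
\operatorname{SubOpt}(\widehat\pi;x)\le2\sum_h\mathbb E_{\pi^*}[\Gamma_{r,h}+\Gamma_{p,h}]. \tag{S3}
$$

Suppose instead that $\Gamma_{r,h}=0$, that $\Lambda_{p,h}\succeq\rho_pI$, and that $\|\widehat m_h-m_h-c_h\|_\infty\le\epsilon_h$ for some numbers $c_h$. Then $\underline r_h=1+\widehat m_h$, and (S2) gives

$$
\operatorname{SubOpt}(\widehat\pi;x)\le2\sum_h\epsilon_h+C\mathcal E_p. \tag{S4}
$$

### S1.3 Proof of Theorem 1 and Corollary 1

*Step 1: estimation error.* The difference $\mathcal L(\theta)-\mathcal L(\theta^*)$ is a sum of $n_1$ i.i.d. copies of the variable $F_\theta$ in Lemma S2, and it is nonpositive at $\widehat\theta$. Lemma S1(a) gives $n_1\mathbb EF_{\widehat\theta}\le Cd_r\zeta$. By Lemma S2, at $\theta=\widehat\theta$,

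$$
\mathcal I\,\mathbb ED^2\le Cd_r\zeta. \tag{S5}
$$

*Step 2: extension to every state and action.* Put $\bar u=\mathbb Eu$, $\bar e=\mathbb Ee$ and $\bar\psi=\mathbb E\psi$. Since $z$ and $z'$ are i.i.d., $2\operatorname{Var}(e)=\mathbb E(e-e')^2\le\mathbb ED^2$. Since $u-u'$ is bounded,

$$
2\bar e^2\operatorname{Var}(u)=\bar e^2\,\mathbb E(u-u')^2\le2\mathbb E[e^2(u-u')^2]+C\operatorname{Var}(e)\le C\,\mathbb ED^2 .
$$

Thus both vectors $y_1=\widehat\gamma-\gamma^*$ and $y_2=\bar e\gamma^*$ satisfy $\|y_i\|\le C$ and $\mathcal I\operatorname{Var}\langle\psi,y_i\rangle\le Cd_r\zeta$.

Set $\widetilde y_i=(-\langle\bar\psi,y_i\rangle,y_i)$ and $S=\mathcal I\Lambda_r+\zeta I$. Then $\langle\phi_r,\widetilde y_i\rangle=\langle\psi-\bar\psi,y_i\rangle$, and so $\|\widetilde y_i\|_S^2\le Cd_r\zeta$.

Take $c_h=g(\bar u+\bar e)-g(\bar u)\in[-1,1]$. For any $z$, apply Proposition 1(1) to $g$ with true predictors $\bar u,u(z)$ and errors $\bar e,e(z)$. This gives

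$$
\begin{aligned}
|\widehat m(z)-m(z)-c_h|&\le C\{|e(z)-\bar e|+|\bar e|\,|u(z)-\bar u|\}\\
&=C\sum_{i=1}^2|\langle\phi_r(z),\widetilde y_i\rangle|\le C\sqrt{d_r\zeta}\,\|\phi_r(z)\|_{S^{-1}} .
\end{aligned}
$$

*Step 3: the empirical radius.* We have $v=\min_{|t|\le T_0}\mathbb E[O(T-t)^2]$. Lemma S1(a), applied to this one-parameter class of nonnegative functions, gives $\widehat{\mathcal I}+\zeta\asymp\mathcal I+\zeta$. Lemma S1(b) gives $K\widehat\Lambda_r+\zeta I\asymp K\Lambda_r+\zeta I$. Using first $\|\widehat\Lambda_r\|\le2$ and then $\mathcal I\le CK$, we obtain

$$
\widehat{\mathcal I}\widehat\Lambda_r+\zeta I\asymp\mathcal I\widehat\Lambda_r+\zeta I\asymp S .
$$

For large enough $c_r$, the radii (4) therefore form a contrast bound and have the stated size. Inequality (S3) proves the theorem for the estimator (2). Inserting the eigenvalue bounds gives Corollary 1.

*Step 4: the two-step estimator.* It suffices to prove (S5), and we may assume $\mathcal I>0$. Write $q=\mathbb P(O=1)$, $\sigma^2=v/q$ and $V_0=\operatorname{Var}\langle\psi,\widehat\gamma-\gamma^*\rangle$.

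Given the indicators, the labeled records are i.i.d. from the law of $(z,r)$ given $O=1$. Because $|T|\le T_0$ on this event, that law is within constant factors of the product of the law of $z$ and the law of $r$ given $O=1$.

For a pair of labeled records, put $w_\gamma=\{T(r)-T(r')\}\langle\psi(z)-\psi(z'),\gamma\rangle$. Exchanging $z$ and $z'$ negates $w_\gamma$ and multiplies the joint density by $\exp(-w_{\gamma^*})$. The product of the density and $\ell'(w_{\gamma^*})$ is therefore symmetric under the exchange. As in Lemma S2, the linear Taylor term vanishes, and

$$
\mathbb E\{\ell(w_\gamma)-\ell(w_{\gamma^*})\}\asymp\mathbb E(w_\gamma-w_{\gamma^*})^2\asymp\sigma^2\operatorname{Var}\langle\psi,\gamma-\gamma^*\rangle .
$$

If there are $k$ pairs, Lemma S1(a) gives $k\sigma^2V_0\le Cd_r\zeta$. Applied to $O$, it also gives $n_1q\le4k+C\zeta$. Since $\sigma^2V_0\le C$, we conclude that $\mathcal IV_0\le Cd_r\zeta$.

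The point $\theta^\circ=(b^*-\langle\bar\psi,\widehat\gamma-\gamma^*\rangle,\widehat\gamma)$ lies in $\Theta$ and has $\mathbb Ee^2=V_0$. By (S7), $\mathbb EF_{\theta^\circ}\le CqV_0$. The grid search gives $\mathcal L(\widehat\theta)\le\mathcal L(\theta^\circ)+C$. Since Lemma S1(a) is uniform over $\Theta$,

$$
\mathbb EF_{\widehat\theta}\le C(qV_0+d_r\zeta/n).
$$

At $\widehat\theta$ we have $\mathbb E(\delta\eta)^2=2V_0$. Hence (S7) gives $\mathbb E(\delta B)^2\le C\{V_0+d_r\zeta/(nq)\}$. Proposition 1(2) and $\mathcal I\le Cnq$ now give (S5). ∎

### S1.4 Proof of Theorem 2

Put $\varepsilon=\sqrt{d_r\zeta/(M\rho_p)}$. If $d_r=1$, rewards are constant at each step and (S4) suffices. Otherwise $\rho\le T_0^2$, so the claim is trivial unless $\varepsilon$ is below a small constant, which we now assume. Define

$$
\Delta(\theta)=\|\gamma-\gamma^*\|+|b-b^*|\,\|\gamma^*\| .
$$

For all $z,z'$ we have $D\le C\Delta(\theta)$. By Proposition 1(1), $|F_\theta|\le C\Delta(\theta)$ and $|\delta g|\le C\Delta(\theta)$.

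*Step 1: curvature.* We have $\mathbb E[v(e-e')^2]=2\|\gamma-\gamma^*\|_\Omega^2$, so $\|\gamma-\gamma^*\|^2\le\mathbb E[vD^2]/(q_h\rho)$.

Next, multiply $(b-b^*)^2\le2e^2+2\|\gamma-\gamma^*\|^2$ by $v(u-u')^2$ and take expectations. This gives

$$
(b-b^*)^2\|\gamma^*\|_\Omega^2\le\mathbb E[vD^2]+2\|\gamma-\gamma^*\|^2\|\gamma^*\|_\Omega^2 .
$$

If $\gamma^*\ne0$, multiply by $\|\gamma^*\|^2/\|\gamma^*\|_\Omega^2\le1/(q_h\rho)$ to get

$$
(b-b^*)^2\|\gamma^*\|^2\le\mathbb E[vD^2]/(q_h\rho)+2R^2\|\gamma-\gamma^*\|^2 .
$$

This also holds if $\gamma^*=0$. With Lemma S2, we obtain

$$
\mathbb EF_\theta\ge cq_h\rho\,\Delta(\theta)^2. \tag{S6}
$$

*Step 2: the regression weights.* For $\tau\in\mathcal R$, let $F_\theta^\tau(z')$ be $F_\theta$ evaluated at the record of trajectory $\tau$ and the partner $z'$. Let $\bar F_\theta^\tau$ be its average when $z'$ follows the behavior law of $z_h$ given $z_{h-1}^\tau$.

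Let $h\ge2$. By Lemma S1(b) and the smallness of $\varepsilon$, the matrix in braces in (3) is at least $cM\rho_pI$. Hence

$$
\sum_j\omega_{\tau j}\phi_p(z_{h-1}^j)=\phi_p(z_{h-1}^\tau),\qquad\sum_j\omega_{\tau j}^2\le\frac C{M\rho_p}.
$$

Transitions are linear and the behavior policy is Markov. The conditional mean of any bounded function of $z_h$ given $z_{h-1}$ is therefore linear in $\phi_p(z_{h-1})$. Consequently, given $\mathcal R$ and $(z_{h-1}^j)_{j\in\mathcal J}$, the sum $\sum_j\omega_{\tau j}F_\theta^\tau(z_h^j)$ has independent terms and mean $\bar F_\theta^\tau$. This, and the bound on $\sum_j\omega_{\tau j}^2$, also hold for the uniform weights at $h=1$.

Apply Hoeffding's inequality with a union bound over $\tau$ and over an $M^{-2}$-net of $\Theta$. Since $\sum_j|\omega_{\tau j}|\le C\sqrt M$, the result extends to all of $\Theta$:

$$
\Big|\sum_j\omega_{\tau j}F_\theta^\tau(z_h^j)-\bar F_\theta^\tau\Big|\le CO^\tau\{\Delta(\theta)\varepsilon+1/M\}\qquad\text{for all }\tau,\theta .
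$$

*Step 3: conclusion.* The variables $\bar F_\theta^\tau$ are i.i.d. with mean $\mathbb EF_\theta$. By Jensen's inequality their second moment is at most $\mathbb EF_\theta^2$, so Lemma S1(a) applies to them. The same lemma gives $\sum_\tau O^\tau\le2n_1q_h+C\zeta$. Using (S6) and $\Delta(\theta)\varepsilon\le C$, we get

$$
0\ge\mathcal L(\widehat\theta)-\mathcal L(\theta^*)\ge cn_1q_h\rho\,\Delta(\widehat\theta)^2-Cn_1q_h\varepsilon\,\Delta(\widehat\theta)-Cd_r\zeta .
$$

Hence $\Delta(\widehat\theta)\le C\{\sqrt{d_r\zeta/(nq\rho)}+\varepsilon/\rho\}$. For any fixed $z_0$, take $c_h=\widehat m(z_0)-m(z_0)$. The bound on $\delta g$ gives $\|\widehat m-m-c_h\|_\infty\le C\Delta(\widehat\theta)$, and (S4) finishes the proof. ∎

### S1.5 Proof of Corollary 2 and Theorem 3

Write $\mathbb E^o$ for expectation given $O=1$, and let $\chi_h(z)=\mathbb E^o[r_h\mid z_h=z]-m_h(z)$. The excess of one term of (5) over its value at $\theta^*$ is $F_\theta^0-O\chi e$, where

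$$
F_\theta^0=O\int_u^{u+e}\{g(t)-r+\chi(z)\}\,dt .
$$

We have $|F_\theta^0|\le CO|e|$ and $\mathbb EF_\theta^0\ge cq\,\mathbb E^oe^2$. Lemma S1(a) therefore applies to $F_\theta^0$, as well as to $Oe^2$ and $O\chi^2$.

At the minimizer, $\sum F_{\widehat\theta}^0\le\sum O\chi e$. Put $X=n_1q\,\mathbb E^oe^2$ and $Y=n_1q\,\mathbb E^o\chi^2$. The Cauchy–Schwarz inequality gives

$$
cX-Cd_r\zeta\le\sqrt{(2X+Cd_r\zeta)(2Y+C\zeta)},
$$

and so $X\le C(Y+d_r\zeta)$.

*Corollary 2.* Here $q=1$ and $\chi=0$. Thus $\|\widehat\theta-\theta^*\|_{n\Lambda_r+\zeta I}^2\le Cd_r\zeta$. Lemma S1(b) gives $n\widehat\Lambda_r+\zeta I\asymp n\Lambda_r+\zeta I$. Since $g$ is Lipschitz on $[-R,R]$, the radii form a contrast bound with $c_h=0$, and (S3) applies.

*Upper bound in Theorem 3.* Let

$$
Z=\sum_h\big[4\chi_h(z_h)\{r_h-m_h(z_h)\}-2\chi_h(z_h)^2\big].
$$

Hoeffding's lemma, applied conditionally at each step, gives $\mathbb E\exp Z\le1$. Hence $\mathbb E^o\exp Z\le1/q$. By Jensen's inequality,

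$$
2\sum_h\mathbb E^o\chi_h^2=\mathbb E^oZ\le\log(1/q).
$$

The bound on $X$ and the eigenvalue condition give

$$
\|\widehat m_h-m_h\|_\infty\le C\rho^{-1/2}\Big\{(\mathbb E^o\chi_h^2)^{1/2}+\sqrt{d_r\zeta/(nq)}\Big\}.
$$

Sum over $h$ using the Cauchy–Schwarz inequality, and apply (S4).

*Lower bound in Theorem 3.* Take one state, $\phi_p\equiv1$, actions $a\in[-1,1]$, $\phi_r=a$, and Bernoulli rewards with logistic mean. The behavior policy always plays $\sqrt\rho$. In the two instances, all $\theta_h^*$ equal $t$ or all equal $-t$, where

$$
t=\min\{1,c\sqrt{\log(1/q)/(H\rho)}\}.
$$

Let $P_\pm$ be the laws of the reward vector. For small $c$, $\operatorname{KL}(P_+\|P_-)\le CH\rho t^2\le\frac12\log(1/q)$. The inequality $\sum\min(P_+,P_-)\ge\frac12\exp\{-\operatorname{KL}(P_+\|P_-)\}$ (Tsybakov, 2009, Lemma 2.6) gives

$$
s:=\sum\min(P_+,P_-)\ge\sqrt q/2\ge q .
$$

In instance $\pm$, label a trajectory with probability $(q/s)\min(P_+,P_-)/P_\pm$, evaluated at its reward vector. The label probability is $q$, and the two instances have the same data law. At each step, the losses of any action in the two instances sum to $2g(t)-1\ge ct$. One instance therefore has expected suboptimality at least $cHt/2$. ∎

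### S1.6 Proof of Theorem 4

**(a)** We use Assouad's method. Let $\nu$ be counting measure on $\{0,\frac12,1\}$, with $T(r)=2r-1$, $\eta(u)=u$ and $R=T_0=1$. Take $p_h(\frac12)=1$ and $p_h(0)=p_h(1)=v$. Every reward value has probability at least $c$. Hence $\mathbb P(O_h=1)\ge c$ and $\mathcal I_h\asymp nv$.

There is one state, and $\phi_p\equiv1$. The actions form the unit ball of $\mathbb R^k$, where $k=d_r-1$, and $\psi(a)=a$. The behavior policy plays each signed basis vector with probability $\rho/2$, and plays $0$ otherwise. Thus $\Lambda_{r,h}=\operatorname{diag}(1,\rho I)$. Let $b_h^*=0$ and $\gamma_h^*=t\sigma_h$, where the signs $\sigma_{hj}$ are independent and uniform, and

$$
t=\min\{k^{-1/2},c(nv\rho)^{-1/2}\}.
$$

Flipping $\sigma_{hj}$ affects only step-$h$ records whose action lies on the $j$th axis. For such a record, it exchanges the probabilities $ve^{\pm t}/(1+2\cosh t)$ of recording $0$ and of recording $1$, and changes nothing else. The resulting divergence between the data laws is at most $Cnv\rho t^2$.

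For small $c$, Pinsker's inequality gives $\mathbb E|\mathbb E[\sigma_{hj}\mid\text{data}]|\le1/4$. Hence $\mathbb E\|\mathbb E[\sigma_h\mid\text{data}]\|\le\sqrt k/2$. The chosen action thus has expected predictor at most $t\sqrt k/2$, while the optimal action has predictor $t\sqrt k$. Since $g'\ge c$ on $[-1,1]$, the Bayes suboptimality is at least $cHt\sqrt k$.

**(b)** Take $T(r)=r$ and $\gamma_h^*=0$. In the first instance, $m_h\equiv\frac34$ and $(p_h(0),p_h(1))=(1,\frac13)$. In the second, $m_h\equiv\frac14$ and $(p_h(0),p_h(1))=(\frac13,1)$. In both, each reward value is recorded with probability $\frac14$, independently of the states and actions.

**(c)** All three cases use the same MDP.

- At odd steps the state is $y\in\{0,1\}$, drawn uniformly. Actions $a\in\{0,1\}$ have $\psi=a$ and lead to the state $s_y$. Action $2$ has $\psi=0$ and leads to $s_1$. The feature $\phi_p\in\mathbb R^2$ is the indicator vector of the next state. The behavior policy uses only actions $0$ and $1$, independently of $y$.
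- At even steps, state $s_y$ has $\psi=y$ under every action, and $\phi_p$ is the indicator vector of $y$. The reward is Bernoulli and always recorded. Its mean is $(1-\bar\kappa)/2$ at $s_0$ and $(1+\bar\kappa)/2$ at $s_1$.

Rewards and indicators are drawn independently across steps given the states and actions. For each case we give two instances that differ only at odd steps. Their reward contrasts between $\psi=1$ and $\psi=0$ are $\kappa_1>\kappa_2$, and we set $\bar\kappa=(\kappa_1+\kappa_2)/2$.

For cases 1 and 2, use Bernoulli rewards as follows.

| Instance | Means at $\psi=0,1$ | Behavior probability of $a=1$ | Recording probability |
|---|---|---|---|
| A | $1/4,\ 3/4$ | $1/2$ | $1/2$ |
| A′ | $1/4,\ 3/4$ | $5/8$ | $2/3$ if $a=0$, and $2/5$ if $a=1$ |
| B | $1/2,\ 9/10$ | $5/8$ | $1$ if $r=0$, and $1/3$ if $r=1$ |

In all three, $\mathbb P(a,r,O=1)$ equals $3/16$ if $r=a$ and $1/16$ otherwise. Actions $0$ and $1$ have the same $\phi_p$ and the same successor. Hence A and B give the same input law to the algorithm in case 1. Instances A′ and B have the same full data law, which handles case 2. In both cases $\kappa_1-\kappa_2=1/10$.

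For case 3, rewards take the values $(0,\frac12,1)$ and the behavior policy is uniform on $\{0,1\}$.

| Instance | Reward law at $\psi=0$ | Reward law at $\psi=1$ | Recording probabilities |
|---|---|---|---|
| A″ | $(\frac12,\frac12,0)$ | $(0,\frac12,\frac12)$ | $(\frac12,\frac12,\frac12)$ |
| B″ | $(\frac14,\frac34,0)$ | $(0,\frac34,\frac14)$ | $(1,\frac13,1)$ |

The data laws agree, and the contrasts are $1/2$ and $1/4$.

All the means above are logistic in $(1,\psi)$ with $R=3$. The quantities $\rho$, $\rho_p$ and $v_h$ are bounded below by absolute constants.

Finally, consider state $y=0$ at an odd step. Relative to action $0$, action $1$ gains $\kappa_i$ and action $2$ gains $\bar\kappa$. The optimality gaps of any action in the two instances therefore sum to at least $(\kappa_1-\kappa_2)/2\ge1/20$. Started from $y=0$, every policy is in this state with probability at least $1/2$ at each of the $H/2$ odd steps. The two suboptimalities of any policy thus sum to at least $H/80$. The output has the same law in both instances, so its expected suboptimality is at least $H/160$ in one of them. ∎

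## S2. Technical Lemmas

**Lemma S1 (Relative deviations).** For $k\le M$ i.i.d. observations, each statement holds with probability at least $1-\xi/(10H)$.

(a) Let $F_\theta$ be indexed by a subset of a ball of radius $C$ in $\mathbb R^d$. Suppose that $|F_\theta|\le C$, that $F_\theta$ is $C$-Lipschitz in $\theta$, and that $\mathbb EF_\theta^2\le C\,\mathbb EF_\theta$. Then, for all $\theta$,

$$
\Big|\sum_{i\le k}F_\theta^i-k\,\mathbb EF_\theta\Big|\le\tfrac12k\,\mathbb EF_\theta+C'd\zeta .
$$

(b) Let $\phi$ have dimension $d\le d_r+d_p$, with $\|\phi\|^2\le2$ and second-moment matrix $\Lambda$. Then $\sum_{i\le k}\phi^i(\phi^i)^\top+\zeta I\asymp k\Lambda+\zeta I$.

*Proof.* (a) For fixed $\theta$, Bernstein's inequality bounds the deviation by

$$
\sqrt{2kt\,\mathbb EF_\theta^2}+Ct\le\tfrac12k\,\mathbb EF_\theta+C't
$$

with probability at least $1-2e^{-t}$. Take $t$ to be a large multiple of $d\zeta$, and use a union bound over a $1/M$-net of size at most $(CM)^d$. Moving to the nearest net point changes the sum and its mean by at most $C$.

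(b) The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) states the following. Independent centered symmetric $d\times d$ matrices with $\|X_i\|\le a$ and $\|\sum\mathbb EX_i^2\|\le s$ satisfy

$$
\mathbb P\Big(\Big\|\sum X_i\Big\|\ge t\Big)\le2d\exp\{-t^2/(2s+2at/3)\}.
$$

Let $S=k\Lambda+C_1\zeta I$ and $X_i=S^{-1/2}\{\phi^i(\phi^i)^\top-\Lambda\}S^{-1/2}$. We may take $a=s=2/(C_1\zeta)$. The choice $t=1/2$ with a large constant $C_1$ proves the claim. ∎

**Lemma S2 (Population contrastive risk).** Suppose that Assumption 1 and either (I) or (II) hold. Given $\mathcal G=\mathcal G_h$, let $z'$ have the law of $z=z_h$ and be independent of $(z,r,O)$. Put

$$
F_\theta=O\big[\ell\{w_\theta(r,z,z')\}-\ell\{w_{\theta^*}(r,z,z')\}\big],\qquad
s=\mathbb P(O=1\mid\mathcal G),\qquad\bar T=\mathbb E[T\mid O=1,\mathcal G].
$$

Then $F_\theta$ satisfies the hypotheses of Lemma S1(a), and for all $\theta\in\Theta$,

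$$
\mathbb EF_\theta\asymp\mathbb E\big[v(\delta\eta)^2+s(\bar T\delta\eta-\delta B)^2\big]\ge c\,\mathbb E[vD^2]. \tag{S7}
$$

*Proof.* On $\{O=1\}$ we have $|T|\le T_0$, so $w_\theta$ is bounded and Lipschitz in $\theta$. Condition on $\mathcal G$. Let $P$ be the law of $z$, and let $p(r)$ be the recording probability. Since $\ell'(w)=-1/(1+e^w)$,

$$
\mathbb E[O\,\ell'(w_{\theta^*})(w_\theta-w_{\theta^*})\mid\mathcal G]
=-\iiint p(r)\frac{f(r\mid u)f(r\mid u')}{f(r\mid u)+f(r\mid u')}(w_\theta-w_{\theta^*})\,\nu(dr)P(dz)P(dz').
$$

The integrand changes sign when $z$ and $z'$ are exchanged, so the integral is zero. On bounded sets, $\ell''$ is bounded above and away from zero. Taylor's theorem therefore gives

$$
\mathbb EF_\theta\asymp\mathbb E[O(w_\theta-w_{\theta^*})^2].
$$

Since $\ell$ is $1$-Lipschitz, this implies $\mathbb EF_\theta^2\le C\,\mathbb EF_\theta$.

Now $w_\theta-w_{\theta^*}=T\delta\eta-\delta B$. Where $p(r)>0$, the density $f(r\mid u)$ is within constant factors of $\bar f(r)=\int f(r\mid u(z))P(dz)$. Hence

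$$
\mathbb E[O(w_\theta-w_{\theta^*})^2\mid\mathcal G,z,z']\asymp\int(T\delta\eta-\delta B)^2p\bar f\,d\nu=v(\delta\eta)^2+s(\bar T\delta\eta-\delta B)^2 .
$$

Since $v\le T_0^2s$ and $|\bar T|\le T_0$, the right side is at least $cv\{(\delta\eta)^2+(\delta B)^2\}$. Proposition 1(2) completes the proof. ∎
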